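# A SHORT PROOF OF EMPIRICAL LIKELIHOOD COVERAGE UNDER SIMULATION INPUT UNCERTAINTY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of the theorem of Lam and Qian (2016) on empirical likelihood confidence intervals for simulation outputs. As in that theorem, the input models are independent, the run lengths are fixed, the sample sizes are comparable, and some influence function has positive variance. The proof uses no Lagrange multipliers, no prior empirical likelihood theorem and no expansion beyond first order. Its main step applies the Cauchy–Schwarz inequality to replace the worst-case weights by coin flips independent of the data. Under the weakest of the original moment conditions, namely second moments of the output with repeated inputs allowed, it gives asymptotically exact coverage without correction terms.

## 1 INTRODUCTION

When the input distributions of a simulation are estimated from data, a confidence interval (CI) for its output has to reflect the estimation error. Lam and Qian (2016) build such a CI by minimizing and maximizing the performance measure over all reweightings of the data that satisfy one empirical likelihood (EL) constraint. Their main result, Theorem 4 of that paper, assumes comparable sample sizes, a nondegenerate influence function and finite $2k$-th moments. It states that the CI has asymptotic level $1-\alpha$ up to endpoint corrections of order $O_p(n^{-(k-1)/k})$, where $n$ is the total sample size.

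This paper proves that theorem, for every $k\ge1$, from the law of large numbers, the classical central limit theorem and elementary inequalities. The proof also shows that the corrections can be taken to be zero.

The closest earlier work is that of Lam and Qian. Their 2016 paper outlines a proof that linearizes the performance measure, applies a multi-sample extension of the EL theorem of Owen (1988) to the linear part, and bounds the nonlinear part. Lam and Qian (2017) develop this plan in detail, together with an analysis of simulation error, under an eighth-moment condition. We keep their linearization.

For the linear part we follow the literature on distributionally robust optimization. Lam (2019) and Duchi, Glynn, and Namkoong (2021) expand a one-sample worst-case mean as the sample mean plus a multiple of the standard error. The latter paper also treats Hadamard differentiable functionals using empirical process theory. Namkoong (2026) argues directly on the weights for functions of a finite-dimensional mean. Related nonlinear results include those of Jing, Yuan, and Zhou (2008) for U-statistics, and the higher-order expansions of He and Lam (2021), which cover one-sample V-statistics under an exponential moment condition.

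Our main contribution is the treatment of the nonlinear part. The difficulty there is that the optimal weights depend on all the data, so the usual variance calculation for V-statistics does not apply to them. We show that, at the cost of a constant factor, they can be replaced by independent random weights, one argument of the output function at a time. A single variance calculation then bounds the whole remainder. As a second simplification, an explicit deterministic inequality handles the linear part for any number of samples at once.

Section 2 states the problem and contains the entire proof. Section 3 recovers the statements of Lam and Qian (2016) and compares the arguments. Section 4 concludes.

## 2 COVERAGE OF THE EMPIRICAL-LIKELIHOOD-BASED INTERVAL

Fix input distributions $P_1,\ldots,P_m$, run lengths $T_1,\ldots,T_m$ and a real measurable function $h$. The target is
$$Z^*=Z(P_1,\ldots,P_m)=\mathbb E\,h(\mathbf X_1,\ldots,\mathbf X_m),$$
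where $\mathbf X_i=(X_i(1),\ldots,X_i(T_i))$ and the variables $X_i(t)\sim P_i$ are all independent. The data are independent observations $X_{i,j}\sim P_i$, $j=1,\ldots,n_i$, and $n=\sum_i n_i$. Write $Z(\mathbf w)$ for the performance measure when each $P_i$ is replaced by the distribution with mass $w_{i,j}$ at $X_{i,j}$.

Fix $\alpha\in(0,1)$ and let $\eta$ be the $1-\alpha$ quantile of the $\chi^2_1$ distribution. The endpoints of the CI are $\mathscr L_\alpha=\min_{\mathscr A}Z$ and $\mathscr U_\alpha=\max_{\mathscr A}Z$, where
$$\mathscr A=\Big\{\mathbf w\in(0,\infty)^n:\ -2\sum_{i,j}\log(n_iw_{i,j})\le\eta,\ \ \sum_jw_{i,j}=1\text{ for all }i\Big\}.$$
This set is nonempty, compact, convex and nonrandom.

Throughout we use the coordinates $u_{i,j}=n_iw_{i,j}-1$, and $\|\cdot\|$ is the Euclidean norm. Call $\mathbf a\in\mathbb R^n$ *centered* if $\sum_ja_{i,j}=0$ for every $i$. Then $\mathbf w\in\mathscr A$ exactly when $\mathbf u$ is centered, its entries exceed $-1$, and
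$$\sum_{i,j}\phi(u_{i,j})\le\eta,\qquad\text{where}\quad\phi(x)=2x-2\log(1+x)=x^2\int_0^1\frac{2y\,dy}{1+xy}.\tag{1}$$
Bounding the denominator in the integral gives
$$\phi(x)\ge\frac{x^2}{1+|x|}\quad(x>-1),\qquad\phi(x)\le\frac{x^2}{1-|x|}\quad(|x|<1).\tag{2}$$

### 2.1 Worst-Case Values for a Sum of Means

We first show that the feasible vectors $\mathbf u$ are bounded, and that they reach a distance of about $\sqrt\eta$ in every centered direction with small entries.

**Proposition 1** Every $\mathbf w\in\mathscr A$ satisfies $\|\mathbf u\|\le1+\eta$. If $\mathbf a$ is a centered unit vector and $\delta=\|\mathbf a\|_\infty$, then
$$\frac{\sqrt\eta}{1+\delta\sqrt\eta}\ \le\ \max_{\mathbf w\in\mathscr A}\langle\mathbf a,\mathbf u\rangle\ \le\ \sqrt{\eta\,\big(1+(1+\eta)\delta\big)}.$$

*Proof.* By (1) and (2), $\|\mathbf u\|^2\le\eta(1+\|\mathbf u\|)$, which forces $\|\mathbf u\|\le1+\eta$. The upper bound then follows from the Cauchy–Schwarz inequality:
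$$\langle\mathbf a,\mathbf u\rangle^2\le\sum_{i,j}\frac{u_{i,j}^2}{1+|u_{i,j}|}\cdot\sum_{i,j}a_{i,j}^2(1+|u_{i,j}|)\le\eta\,(1+\delta\|\mathbf u\|).$$
For the lower bound take $\mathbf u=\tau\mathbf a$ with $\tau=\sqrt\eta/(1+\delta\sqrt\eta)$. This vector is feasible, because $\tau\delta<1$ and (2) gives $\sum_{i,j}\phi(\tau a_{i,j})\le\tau^2/(1-\tau\delta)=\eta/(1+\delta\sqrt\eta)\le\eta$. □

Now let $f_i$ have mean zero and finite variance $\sigma_i^2$ under $P_i$, and put
$$F(\mathbf w)=\sum_{i,j}w_{i,j}f_i(X_{i,j}),\qquad\bar f_i=\frac1{n_i}\sum_jf_i(X_{i,j}),\qquad S=\sum_i\bar f_i,\qquad s^2=\sum_i\frac{\sigma_i^2}{n_i}.\tag{3}$$

**Theorem 1** Suppose that some $\sigma_i$ is positive, and that $n_i\to\infty$ for every $i$ with $\sigma_i>0$. Then $S/s\Rightarrow\mathcal N(0,1)$ and
$$\min_{\mathscr A}F=S-s\sqrt\eta+o_p(s),\qquad\max_{\mathscr A}F=S+s\sqrt\eta+o_p(s).$$

*Proof.* Since $\mathbf u$ is centered, $F(\mathbf w)=S+\langle\mathbf b,\mathbf u\rangle$, where $b_{i,j}=(f_i(X_{i,j})-\bar f_i)/n_i$ defines a centered vector. We claim that
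$$S/s\Rightarrow\mathcal N(0,1),\qquad\|\mathbf b\|/s\xrightarrow{p}1,\qquad\|\mathbf b\|_\infty/s\xrightarrow{p}0.$$
Models with $\sigma_i=0$ almost surely contribute zero to $S$ and $\mathbf b$, so only the others matter.

For the first limit, $S/s$ is a linear combination of the independent, asymptotically standard normal variables $\sqrt{n_i}\bar f_i/\sigma_i$, and its coefficients form a deterministic unit vector. Every subsequence has a further subsequence on which that vector converges, and along it the limit is $\mathcal N(0,1)$. The second limit is the law of large numbers for each sample variance. The third holds because $|b_{i,j}|/s\le2\max_{j'}|f_i(X_{i,j'})|/(\sigma_i\sqrt{n_i})$ and, for every $\varepsilon>0$,
$$P\Big(\max_j|f_i(X_{i,j})|>\varepsilon\sqrt{n_i}\Big)\le\varepsilon^{-2}\,\mathbb E\big[f_i(X_{i,1})^2;\ |f_i(X_{i,1})|>\varepsilon\sqrt{n_i}\big]\to0.$$

In particular $\mathbf b\ne0$ with probability tending to one. Proposition 1 with $\mathbf a=\pm\mathbf b/\|\mathbf b\|$, for which $\delta=o_p(1)$, now gives both expansions. □

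### 2.2 Confidence Interval for a General Performance Measure

We use the two assumptions of Lam and Qian (2016). They require finite $2k$-th moments in the second one, for some positive integer $k$. We state it with $k=1$, which is implied by every other choice.

**Assumption 1** At least one of the functions $G_i(x)=\sum_{t=1}^{T_i}\mathbb E[h(\mathbf X_1,\ldots,\mathbf X_m)\mid X_i(t)=x]$ has positive variance under $P_i$.

**Assumption 2** For all index vectors $I_i\in\{1,\ldots,T_i\}^{T_i}$, we have $\mathbb E\,h(\mathbf X_{1,I_1},\ldots,\mathbf X_{m,I_m})^2<\infty$, where $\mathbf X_{i,I_i}=(X_i(I_i(1)),\ldots,X_i(I_i(T_i)))$.

In this subsection we take $f_i=G_i-T_iZ^*$ in (3). These functions have mean zero, and they have finite variance by Assumption 2 and Jensen's inequality. Denote the linearization error by
$$\Delta(\mathbf w)=Z(\mathbf w)-Z^*-F(\mathbf w).$$

**Proposition 2** Under Assumption 2 there is a constant $C$, independent of the sample sizes, such that
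$$\mathbb E\max_{\mathscr A}\Delta^2\le C/n_{\min}^2,\qquad\text{where }n_{\min}=\min_in_i.$$

*Proof.* List the $T=\sum_iT_i$ arguments of $h$ as $\mathbf Y=(Y_1,\ldots,Y_T)$, where $Y_t$ comes from model $i(t)$. Define
$$g_t(y)=\mathbb E[h(\mathbf Y)\mid Y_t=y]-Z^*,\qquad r(\mathbf y)=h(\mathbf y)-Z^*-\sum_tg_t(y_t).$$
The $Y_t$ are independent and each $g_t(Y_t)$ has mean zero, so
$$\mathbb E[r(\mathbf Y)\mid Y_t]=0\quad\text{for every }t.\tag{4}$$

Call a pair $\ell=(i,j)$ a *label* of model $i$. Let $J$ and $K$ range over the $N=\prod_in_i^{T_i}$ tuples whose $t$-th entry is a label of model $i(t)$, and put $r_J=r(X_{J_1},\ldots,X_{J_T})$. Each $h(X_{J_1},\ldots,X_{J_T})$ has the law of one of the finitely many variables in Assumption 2, and each $g_t$ is square integrable. Hence $\mathbb E\,r_J^2\le M$ for a constant $M$ independent of $J$ and of the sample sizes. Since $f_i=\sum_{t:\,i(t)=i}g_t$, integrating $r$ against the weighted distributions gives
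$$\Delta(\mathbf w)=\frac1N\sum_Jr_J\prod_{t=1}^T(1+u_{J_t}).\tag{5}$$

*Step 1: Replace the weights by coin flips.* Let $\xi_\ell$, one for each label, be independent and uniform on $\{0,2\}$, so that each has mean and variance one. Put $\kappa=1+(1+\eta)^2$. For every $\mathbf w\in\mathscr A$ and every $\mathbf v\in\mathbb R^n$, the Cauchy–Schwarz inequality for the vectors $(1,\mathbf u)$ and $(\sum_\ell v_\ell,\mathbf v)$, together with $\|\mathbf u\|\le1+\eta$, gives
$$\Big(\sum_\ell(1+u_\ell)v_\ell\Big)^2\le\kappa\Big[\Big(\sum_\ell v_\ell\Big)^2+\sum_\ell v_\ell^2\Big]=\kappa\,\mathbb E_\xi\Big(\sum_\ell\xi_\ell v_\ell\Big)^2.\tag{6}$$
Take copies $\xi^1,\ldots,\xi^T$ of $\xi$, independent of each other and of the data, and apply (6) to the $T$ factors in (5) in turn. Explicitly, the $t$-th application holds the data and $\xi^1,\ldots,\xi^{t-1}$ fixed and uses
$$v_\ell=\frac1N\sum_{J:\,J_t=\ell}r_J\prod_{q<t}\xi^q_{J_q}\prod_{q>t}(1+u_{J_q}).$$
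This vector depends on $\mathbf u$, which is allowed because (6) holds for all $\mathbf v$. The result is
$$\Delta(\mathbf w)^2\le\kappa^T\,\mathbb E_\xi\Big(\frac1N\sum_Jr_J\prod_t\xi^t_{J_t}\Big)^2,$$
and the right side no longer involves $\mathbf w$. Maximize over $\mathbf w$, take expectations and expand the square. As $0\le\mathbb E[\xi_\ell\xi_{\ell'}]\le2$ for all labels,
$$\mathbb E\max_{\mathscr A}\Delta^2\le\frac{(2\kappa)^T}{N^2}\sum_{J,K}\big|\mathbb E[r_Jr_K]\big|.\tag{7}$$

*Step 2: Count the nonzero terms.* In the list $J_1,\ldots,J_T,K_1,\ldots,K_T$, call an entry a *repeat* if it equals an earlier entry. Suppose there is at most one repeat. Then $J$ and $K$ share at most one label, and one of them, say $J$, has distinct entries. Thus $(X_{J_1},\ldots,X_{J_T})$ has the law of $\mathbf Y$, and conditioning on the observations listed in $K$ fixes at most one of its coordinates. By (4), $\mathbb E[r_Jr_K]=0$.

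If $(J,K)$ is drawn uniformly, each entry is a repeat with probability at most $2T/n_{\min}$, whatever the earlier entries are. The fraction of pairs with two or more repeats is therefore at most
$$\binom{2T}{2}\Big(\frac{2T}{n_{\min}}\Big)^2\le\frac{8T^4}{n_{\min}^2}.$$
Each such pair has $|\mathbb E[r_Jr_K]|\le M$. So (7) proves the proposition with $C=8T^4(2\kappa)^TM$. □

The main theorem follows.

**Theorem 2** Suppose that Assumptions 1 and 2 hold and that $n_{\min}\ge cn$ for a constant $c>0$. Then, as $n\to\infty$,
$$\mathscr L_\alpha=Z^*+\min_{\mathscr A}F+O_p(1/n),\qquad\mathscr U_\alpha=Z^*+\max_{\mathscr A}F+O_p(1/n).\tag{8}$$
Moreover, for any random variables $e_n,e_n'$ of order $o_p(n^{-1/2})$, including $e_n=e_n'=0$,
$$P\big(\mathscr L_\alpha+e_n\le Z^*\le\mathscr U_\alpha+e_n'\big)\to1-\alpha.\tag{9}$$

*Proof.* Both errors in (8) are at most $\max_{\mathscr A}|\Delta|$ in absolute value, and this is $O_p(1/n)$ by Proposition 2. We have $s^2\ge\sum_i\sigma_i^2/n$, and $\sum_i\sigma_i^2>0$ by Assumption 1. So these errors, as well as $e_n$ and $e_n'$, are $o_p(s)$. By Theorem 1 the event in (9) takes the form
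$$-\sqrt\eta+o_p(1)\le S/s\le\sqrt\eta+o_p(1),$$
and its probability tends to $P(|\mathcal N(0,1)|\le\sqrt\eta)=1-\alpha$. □

## 3 COMPARISON WITH EARLIER WORK

### 3.1 Recovering the Original Statements

Under Assumption 1, the $2k$-th moment version of Assumption 2 and $n_{\min}\ge cn$, Theorem 4 of Lam and Qian (2016) asserts that
$$P\Big(\mathscr L_\alpha+O_p\big(n^{-(k-1)/k}\big)\le Z^*\le\mathscr U_\alpha+O_p\big(n^{-(k-1)/k}\big)\Big)\to1-\alpha.$$
Theorem 2 gives this for every $k\ge1$ with both corrections equal to zero. In their outline the corrections are the gaps between the linearized and the actual optimal values. That choice is covered too, since by (8) the gaps are $O_p(1/n)$. When $k\ge3$, (9) holds for arbitrary corrections of the stated order.

Their Theorems 1–3, which we did not use, follow from our Theorem 1. For a linear output $\sum_ih_i(X_i(1))$ with finite, positive variance, take $f_i=h_i-\mathbb Eh_i(X_i(1))$. If $n_i\to\infty$ whenever $\sigma_i>0$, we get
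$$P\Big(\min_{\mathscr A}F\le0\le\max_{\mathscr A}F\Big)\to P(\chi_1^2\le\eta),$$
which is their Theorem 3. Now let $R$ be the maximum of $\prod_{i,j}n_iw_{i,j}$ over probability weights with $F(\mathbf w)=0$, and let $R=0$ if there are none. Since $\mathscr A$ is convex, the event above is $\{-2\log R\le\eta\}$. As $\eta>0$ is arbitrary, $-2\log R\Rightarrow\chi_1^2$. This is their Theorem 1, and for $m=1$ it is Owen's theorem, their Theorem 2.

### 3.2 Comparison of the Proofs

The route of Lam and Qian first needs a limit theorem for the profile likelihood ratio. The classical proof of such a theorem (Owen 2001) shows that the true mean is feasible, introduces a Lagrange multiplier, bounds it, solves for it asymptotically and expands the log likelihood. With several samples, the multipliers of the separate simplex constraints must be controlled as well. The limit is then translated into a statement about optimal values. Proposition 1 replaces all these steps. The three limits in the proof of Theorem 1 are ones that the classical proof also needs.

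Arguing directly on the weights is not new. In particular, the feasible tilt in Proposition 1 is the one used by Namkoong (2026), who treats general divergences. For the EL constraint, the inequalities (2), familiar from self-concordant analysis (Nesterov 2018), give the matching upper bound in one line, with no convex conjugate or truncation. They also give the norm bound that Proposition 2 needs.

Results for means leave the nonlinear remainder untreated, and this is where we save the most. An expansion of $Z(\mathbf w)$ around the true distributions has terms of every order up to $T$, each mixing sampling error with data-dependent reweighting. Proposition 2 never forms these terms and never separates the two effects. It needs no higher-order or empirical influence functions and no empirical process theory. The only cancellation it uses is (4).

The idea of linearizing uniformly over $\mathscr A$ belongs to Lam and Qian. As we recall its technical sections, which we have not rechecked, their 2017 paper also contains a Euclidean bound on the feasible weights and a mean-square remainder bound of order $n^{-2}$, under its stronger assumptions. We claim no priority for either bound. The projection (4) and the count in Step 2 are standard for U- and V-statistics (Hoeffding 1948, Serfling 1980), and randomizing one argument at a time is familiar from decoupling theory (de la Peña and Giné 1999). What we have not seen elsewhere is the use of (6) to reduce the maximum over the EL feasible set to that standard count.

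## 4 CONCLUSION

We have proved the coverage theorem of Lam and Qian (2016) from two estimates. One locates the extremes of a linear function over the EL feasible set. The other bounds the worst-case nonlinear remainder by its mean square under independent random weights. For fixed run lengths, comparable sample sizes and a nondegenerate influence function, they give asymptotically exact coverage under the second-moment condition of Assumption 2. The constant in Proposition 2 grows exponentially with the total run length, so the bound is not intended as a finite-sample guarantee for long simulations.
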